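\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[round, comma]{natbib}
\usepackage{hyperref}
\usepackage{times}

\def\moo{\{-1, 1\}}
\def\E{\mathbb{E}}
\def\eye{\mathbb{I}}
\def\eps{\epsilon}
\def\opt{\operatorname{opt}}
\def\falsep{\operatorname{false}_+}
\def\falsen{\operatorname{false}_-}
\def\mkt{m_{\mathrm{KT}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Distribution-Independent Reliable Learning by Counting Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{positive reliable} learner must make almost no false positive errors,
and hardly more false negative errors than the best concept that makes no false
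positives at all. Kanade and Thaler (2014) proved that a concept class can be
learned in this sense, under every distribution, if it has one-sided polynomial
approximations of low degree and weight. Their proof solves a linear program and
analyzes the solution through two surrogate losses and Rademacher complexity.

We give a short, elementary proof of their theorem. The learner is a version of
Winnow that takes a smaller step after a false negative than after a false
positive. Its total weight never increases, and this yields one inequality that
is valid for all low-weight polynomials. Substituting a constant bounds the
false positives, and substituting the one-sided approximation bounds the false
negatives. The argument needs no optimization, surrogate loss or uniform
convergence, and the only result it quotes is the Hoeffding--Azuma inequality.
It also saves a factor of $1/\eps$ in the leading term of the sample complexity.
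\end{abstract}

\section{Introduction}
\label{sec:intro}

The two ways in which a classifier can err are often far from equally harmful. A
test that certifies machine parts can afford to discard some sound ones, but it
should almost never certify a faulty one. \citet{KKM} modeled such tasks in the
agnostic setting, where nothing is assumed about the labels. In their
\emph{positive reliable} model, the benchmark is the concept with the fewest
false negatives among those with no false positives, and the learner has to come
within $\eps$ of it on both counts. Exchanging the labels gives the
\emph{negative reliable} model. A learner of each kind together give a
\emph{fully reliable} learner, which may abstain but is almost never wrong.

The main theorem of \citet[Theorem 5 in the arXiv version]{KT} reduces reliable
learning to a question about polynomials. Suppose that every concept in a class
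over $\moo^n$ has a one-sided $\eps$-approximation of degree $d$ and weight $W$.
They show that the class can then be reliably learned, with error $\eps$ and
confidence $1-\delta$, from
\[
\mkt = \max\left\{ \frac{512}{\eps^4}\, W^2 d \log(2n),\
\frac{64}{\eps^2}\,(W+1)^2 \log\frac1\delta \right\}
\]
examples and in time $\poly(\mkt, n^d)$. The output is a randomized hypothesis
that takes time $O(n^d)$ to evaluate. Their $2^{\tilde O(\sqrt n)}$-time fully
reliable learner for majorities rests on this theorem, as do their results for
disjunctions of majorities and for DNFs.

\subsection{Our Contributions}

We prove this theorem by a different and simpler route. The hypothesis on the
class and the error parameter are unchanged, and the number of examples is at
most $\mkt$, constants included.

The original proof minimizes the hinge loss subject to linear constraints and
then rounds the solution. To pass from the sample to the distribution it
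introduces a second, non-convex loss, and applies to both losses the Rademacher
bounds of \citet{BM} and \citet{KST}. Those bounds depend in turn on
symmetrization, the contraction principle, a maximal inequality and the bounded
differences inequality.

Our learner makes a single pass over the examples and updates only when it errs,
with step size $a$ after a false negative and $b$ after a false positive.
Informally, this forces
\[
a \sum_{\text{false negatives}} g(x_t) \ \approx\
b \sum_{\text{false positives}} g(x_t)
\]
for every polynomial $g$ of low degree and weight. Taking $g$ constant shows that
there are about $a/b$ false positives per false negative, so we choose
$a/b = \eps/4$. Now take $g = p+1$, where $p$ is a one-sided approximation of
the benchmark $c$. The right side nearly vanishes, because $c$ rejects all
negative examples. On the left, no term is much below $0$, and each point
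accepted by $c$ contributes roughly $2$ or more. So nearly all of our false
negatives are false negatives of $c$ as well.

Section~\ref{sec:results} makes this precise. Besides being simpler, the proof
gives the following.
\begin{itemize}
\item The sample complexity is
$m = O\big(W^2 d\log(2n)/\eps^3 + \log(1/\delta)/\eps^2\big)$. Compared with
$\mkt$, this removes a factor $1/\eps$ from the first term and a factor
$(W+1)^2$ from the second.
\item Training takes $O(m n^d)$ arithmetic operations.
\item The underlying mistake bounds hold for adversarial sequences of examples.
\end{itemize}

\subsection{Related Work}

The closest work is that of \citet{KT}, whose algorithm adapts the $L_1$
regression of \citet{KKMS}. The notion of one-sided approximation they use comes
from \citet{BT}. Later extensions also proceed by constrained regression; see
\citet{GKKT} for reliable learning of ReLUs and \citet{LMZ} for learning from
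positive examples. We are not aware of an earlier proof of the theorem by a
mistake-driven algorithm.

The tools we use are classical. Winnow is due to \citet{L88}, and \citet{KS} ran
it over monomials to learn low-weight polynomial threshold functions without
noise. The form of our update and the derivation of
inequality~\eqref{eq:key} follow the analysis of the \textsc{prod} algorithm by
\citet{CMS}. The passage from mistake bounds to error rates by a martingale
inequality is standard \citep{L89, CCG}. \citet{HLL} studied the tradeoff between
the two kinds of online mistakes, and discounting the positive examples is also
the idea behind the reduction from reliable to agnostic learning in \citet{KKM}.

That a mistake-driven algorithm matches moments on non-separable data was
observed for the Perceptron by \citet{GCMW}. In current terms, the balance
displayed above is a class-weighted form of \emph{multiaccuracy} \citep{HKRR}.
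For ordinary agnostic learning a single multiaccurate predictor is not enough:
one adds calibration \citep{CGKR} or uses several adaptively chosen predictors
\citep{CGKRST}. What we contribute is the observation that, for reliable learning
from one-sided approximations, the weighted balance suffices by itself.

\subsubsection*{Organization}

Section~\ref{sec:setting} contains the definitions, and
Section~\ref{sec:results} the theorem and its proof.
Section~\ref{sec:limitations} notes two limitations and
Section~\ref{sec:discussion} concludes. Appendix~\ref{app:weight} shows how to
remove $W$ from the running time, a point that the original proof leaves aside.

\section{Preliminaries and Definitions}
\label{sec:setting}

Let $X = \moo^n$, and let $C$ be a nonempty class of functions $X \to \moo$.
Logarithms are natural, $\eye(\cdot)$ is the indicator of an event, and
$\sgn(z)$ equals $+1$ for $z>0$ and $-1$ for $z \le 0$. In time bounds, an
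arithmetic operation, a memory access and a random draw each count as one step.

\subsection{Reliable Learning}

Fix a distribution $D$ on $X \times \moo$. The two error rates of a hypothesis
$h$ are
\[
\falsep(h) = \Pr_{(x,y)\sim D}[h(x) = +1,\ y = -1], \qquad
\falsen(h) = \Pr_{(x,y)\sim D}[h(x) = -1,\ y = +1].
\]
As in \citet{KT}, $h$ may be randomized, and then these probabilities include
its coins. Put $\opt^+ = \min\{\falsen(c) : c \in C,\ \falsep(c) = 0\}$, with
$\min\emptyset = \infty$.

\begin{definition}[Reliable Learning \citep{KKM}]
An algorithm positive reliably learns $C$ with error $\eps$ and confidence
$1-\delta$ if, for every $D$, given independent examples from $D$, it returns
with probability at least $1-\delta$ a hypothesis $h$ such that
\[
\falsep(h) \le \eps \qquad\text{and}\qquad \falsen(h) \le \opt^+ + \eps .
\]
Negative reliable learning is defined by exchanging $\falsep$ and $\falsen$
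throughout.
\end{definition}

\subsection{One-sided Approximating Polynomials}

The \emph{weight} of a polynomial is the $\ell_1$ norm of its coefficient vector.
We take polynomials on $X$ to be multilinear, since substituting $x_i^2 = 1$
increases neither degree nor weight.

\begin{definition}[One-Sided Approximation \citep{BT, KT}]
A polynomial $p$ is a positive one-sided $\eps$-approximation of
$c : X \to \moo$ if
\[
p(x) \ge c(x) - \eps \ \text{ for all } x, \qquad\text{and}\qquad
p(x) \le -1+\eps \ \text{ whenever } c(x) = -1 .
\]
It is a negative one-sided $\eps$-approximation of $c$ if $-p$ is a positive one
of $-c$.
\end{definition}

There are $N = \sum_{j \le d}\binom nj = O(n^d)$ monomials of degree at most
$d$, counting the constant $1$. Let $F$ consist of these monomials and their
negations, so that $|F| = 2N$. Every polynomial of degree at most $d$ and weight
at most $1$ is a convex combination of members of $F$, since any unused mass can
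be split evenly between $1$ and $-1$.

\subsection{Generalization Bounds}

We need only the following form of the Hoeffding--Azuma inequality.

\begin{fact}[\citealp{Hoeffding, Azuma}]
\label{fact:azuma}
Let $Z_1, \dots, Z_m$ take values in a fixed interval of length $1$, where $Z_t$
is a function of the first $t$ examples. Let $\mu_t$ be the conditional
expectation of $Z_t$ given the first $t-1$ examples. Then for every $s>0$,
\[
\Pr\Big[\sum_{t=1}^m \mu_t > \sum_{t=1}^m Z_t + sm\Big] \le e^{-2s^2m}.
\]
\end{fact}

\section{From One-Sided Approximations to Reliable Learning}
\label{sec:results}

We assume $0<\eps < 1/2$ and $d \ge 1$, as the remaining cases are
trivial.\footnote{If $\eps \ge 1/2$, a fair coin is a valid hypothesis. If
$\eps<1/2$ and $d=0$, all concepts are constant, and it suffices to output $+1$
unless a negative label appears among $\lceil \log(1/\delta)/\eps\rceil$
examples.}

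\begin{theorem}
\label{thm:main}
Suppose that every $c \in C$ has a positive (negative) one-sided
$\eps$-approximation of degree at most $d$ and weight at most $W$. Then for every
$\delta \in (0,1)$ there is an algorithm that positive (negative) reliably learns
$C$ with error $\eps$ and confidence $1-\delta$, such that:
\begin{enumerate}
\item It runs in time $O(m n^d)$, where $m$ is the number of examples.
\item It uses
$m = \left\lceil \max\left\{ \frac{400}{\eps^3} W^2 \log(2N),\
\frac{18}{\eps^2}\log\frac2\delta \right\}\right\rceil \le \mkt$ examples.
\item Its hypothesis takes time $O(n^d)$ to evaluate at any point.
\end{enumerate}
\end{theorem}

\begin{proof}
Negating the labels, concepts, polynomials and output turns the negative case
into the positive one, so we treat the latter. A one-sided approximation $p$ has
$|p(x)| \ge 1-\eps$ everywhere, and hence $W \ge 1-\eps > \eps$.

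\medskip\noindent\textbf{Description of Algorithm.}
The step sizes are $b = \eps/(10W)$ and $a = \eps b/4$. Note that
$a \le b \le 1/10$, and that $\log(2N) \le abm$ by the choice of $m$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
Start with $w_f = 1$ for all $f \in F$. For $t = 1, \dots, m$:
\begin{enumerate}
\item Store the polynomial $P_t = \sum_{f \in F} w_f f$, and let
$h_t = \sgn(P_t)$.
\item Draw an example $(x_t, y_t)$. Set $r_t = a$ if $h_t$ makes a false negative
error on it, $r_t = -b$ if $h_t$ makes a false positive error, and $r_t = 0$
otherwise.
\item Multiply each $w_f$ by $1 + r_t f(x_t)$.
\end{enumerate}
Output the randomized hypothesis $h$ that, on input $x$, answers $+1$ with
probability $\eps/2$, and otherwise answers $h_t(x)$ for a uniformly random
$t \in \{1, \dots, m\}$.
\end{minipage}}
\end{center}

\noindent\textbf{Running Time and Sample Size.}
One round takes $O(N)$ steps, and so does one evaluation of $h$. Since
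$2N \le 2(n+1)^d \le (2n)^{2d}$ and $2\eps<1$, the first term in $m$ is at most
$400\,W^2d\log(2n)/\eps^4$. The second is at most
$36\max\{\log 2, \log(1/\delta)\}/\eps^2$. As $W>\eps$, both are at most
$\frac45\mkt \le \mkt-1$. Thus $m \le \mkt$.

\medskip\noindent\textbf{Mistake Bounds.}
Round $t$ changes the total weight $\sum_f w_f$ by $r_t P_t(x_t)$, which is never
positive, by the definition of $r_t$. The weights stay positive, so each final
weight $\prod_t (1 + r_t f(x_t))$ is at most the initial total $2N$. Take
logarithms and use $\log(1+z) \ge z - z^2$ for $|z| \le 1/2$. This gives
\[
\sum_{t=1}^m \big(r_t f(x_t) - r_t^2\big) \le \log(2N) \le abm
\qquad\text{for all } f \in F,
\]
and the inequality passes to convex combinations. Let $M_-$ and $M_+$ be the sets
of rounds with a false negative and a false positive, respectively. We have shown
that every polynomial $g$ of degree at most $d$ and weight at most $1$ satisfies
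\begin{equation}
\label{eq:key}
a \sum_{t \in M_-} \big(g(x_t) - a\big) \ +\
b \sum_{t \in M_+} \big(-g(x_t) - b\big) \ \le\ abm .
\end{equation}

First take $g = -1$. Then $b(1-b)|M_+| \le abm + a(1+a)m$, so
\begin{equation}
\label{eq:fp}
|M_+| \ \le\ \frac{\eps}{4}\cdot\frac{1+a+b}{1-b}\, m \ \le\ \frac{\eps m}{3}.
\end{equation}

Next let $c \in C$ have $\falsep(c) = 0$ and $\falsen(c) = \opt^+$. (If there is
no such $c$, only the false positives need to be bounded.) Let $p$ be its
one-sided approximation, and take
\[
g = \frac{p + 1 - \eps}{3W} - b,
\]
which has weight at most $2/3 + b \le 1$. With probability one, $c$ rejects every
negative example drawn. For $t \in M_+$ we therefore have $p(x_t) \le -1+\eps$,
that is, $g(x_t) \le -b$. So the second sum in \eqref{eq:key} is nonnegative and
can be dropped. In the first sum, $p \ge c - \eps$ gives
$p(x_t) + 1 - \eps \ge 2\big(\eye(c(x_t) = 1) - \eps\big)$. Hence
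\begin{equation}
\label{eq:fn}
\sum_{t \in M_-} \big(\eye(c(x_t) = 1) - \eps\big)
\ \le\ \frac{3W}{2}\,(a + 2b)\, m
\ =\ \frac{3}{20}\Big(2 + \frac\eps4\Big)\eps m
\ \le\ \frac{\eps m}{3}.
\end{equation}

\medskip\noindent\textbf{Generalization Error.}
The left sides of \eqref{eq:fp} and \eqref{eq:fn} are the sums over all $t$ of
\[
\eye(t \in M_+) \in [0,1] \qquad\text{and}\qquad
\eye(t \in M_-)\big(\eye(c(x_t) = 1) - \eps\big) \in [-\eps, 1-\eps].
\]
The first $t-1$ examples determine $h_t$. Conditioned on them, the first variable
has mean $\falsep(h_t)$, and the second has mean
\[
\Pr_{(x,y) \sim D}[h_t(x) = -1,\ y = c(x) = 1] - \eps\falsen(h_t)
\ \ge\ (1-\eps)\falsen(h_t) - \opt^+ .
\]
Let $\alpha$ and $\beta$ be the averages over $t$ of $\falsep(h_t)$ and
$\falsen(h_t)$. Apply Fact~\ref{fact:azuma} to each of the two sequences with
$s = \eps/6$. Except with probability $2e^{-\eps^2m/18} \le \delta$, we obtain
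\[
\alpha \le \eps/2 \qquad\text{and}\qquad (1-\eps)\beta \le \opt^+ + \eps/2 .
\]
In that event $\falsep(h) \le \eps/2 + \alpha \le \eps$, and
$\falsen(h) = (1-\eps/2)\beta \le (1-\eps)\beta + \eps/2 \le \opt^+ + \eps$.
\end{proof}

\begin{remark}
\label{rem:det}
One of the deterministic hypotheses $h_t$ is almost as good as $h$. In the event
above, the average over $t$ of
$\falsep(h_t) + \Pr[h_t(x) = -1,\ y = c(x) = 1]$ is at most
$\eps/2 + (\eps/2 + \eps\beta) \le 2\eps$. So some $t$ has
$\falsep(h_t) \le 2\eps$ and $\falsen(h_t) \le \opt^+ + 2\eps$. By Hoeffding's
inequality and a union bound, $O(\log(m/\delta)/\eps^2)$ fresh examples estimate
all $2m$ error rates to within $\eps/2$, except with probability $\delta$. Among
the $h_t$ with estimated $\falsep$ at most $5\eps/2$, pick the one with the least
estimated $\falsen$. This gives a single polynomial threshold function with error
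$3\eps$ and confidence $1-2\delta$.
\end{remark}

\begin{remark}
The mistake bounds do not use independence. Inequality~\eqref{eq:fp} holds for
every sequence of $m$ examples, and \eqref{eq:fn} holds simultaneously for all
$c \in C$ that reject the negative examples of the sequence.
\end{remark}

\section{Limitations of Our Techniques}
\label{sec:limitations}

\subsection{On Large Weights}

Our running time grows with $m$, and hence with $W$. The same is true of the
algorithm of \citet{KT}. Their theorem describes the running time as polynomial
in $n^d$ and $1/\eps$, leaving $W$ and $\delta$ implicit, and the bound their
proof establishes is $\poly(\mkt, n^d)$. Theorem~\ref{thm:main} meets that bound.
For rational $\eps$ and $W$ it does so in bit operations too, because each $w_f$
is a product of at most $m$ factors from $\{1\pm a, 1\pm b\}$.

The distinction matters only when $W$ is superpolynomial in $n^d/\eps$. In that
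range the weight bound can simply be ignored, and Appendix~\ref{app:weight}
records a standard argument that makes the running time independent of $W$.
Either proof needs such an addition to reach this stronger reading.

\subsection{On the Size of the Hypothesis}

Our hypothesis evaluates one polynomial per query, but it stores $m$ of them,
whereas that of \citet{KT} stores one. Remark~\ref{rem:det} reduces the list to a
single polynomial at the price of a constant factor in the error.

\section{Discussion}
\label{sec:discussion}

The proof separates the two requirements of reliable learning. False positives
are rare because of the ratio of the step sizes, whatever the concept class may
be. The one-sided approximation enters only in the bound on false negatives,
where each of its two defining inequalities handles one of the sums in
\eqref{eq:key}. The applications in \citet{KT} use their theorem as a black box,
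so Winnow can replace the linear program in each of them, including fully
reliable learning of majorities. We do not claim that the factor $1/\eps^3$ is
optimal, and it would be interesting to know whether an equally simple
mistake-driven rule achieves $1/\eps^2$.

\appendix
\section{Removing the Weight from the Running Time}
\label{app:weight}

This appendix is not used in the proof of Theorem~\ref{thm:main}, and its method
is not new. It takes the program of \citet{KT} without the weight constraint and
analyzes it in the manner of \citet{KKMS}.

We use the VC theorem \citep[Theorem 6.8]{SB}: there is an absolute constant
$\kappa$ such that, for any family of events of VC dimension at most $N$, a
sample of size $m' = \lceil \kappa (N + \log(1/\delta))/\eps^2 \rceil$ estimates
all their probabilities to within $\eps/4$, except with probability $\delta/2$.
As $g$ ranges over the $N$-dimensional space of polynomials of degree at most
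$d$, the events $\{\sgn g(x) = 1,\ y = -1\}$ form such a family, and so do the
events $\{\sgn g(x) = -1,\ y = 1\}$. So with probability at least $1-\delta$,
both empirical error rates of every $\sgn g$ are within $\eps/4$ of the true
ones. This includes $c = \sgn p$, for $c$ and $p$ as in
Section~\ref{sec:results}.

Draw $m'$ examples. By linear programming, find $g$ of degree at most $d$ that
minimizes $\sum_{i : y_i = 1} \max\{0, 1 - g(x_i)\}$ subject to
$g(x_i) \le -1+\eps$ whenever $y_i = -1$. The program is feasible, as $g=-1$
shows. Output $h = \sgn(g - \theta)$, where $\theta$ is drawn uniformly from
$[-1,1]$ at each evaluation.

The constraints make the empirical false positive rate of $h$ at most $\eps/2$.
Its empirical false negative rate is at most the optimal value divided by $2m'$.
Since $p$ is feasible and $\max\{0, 1-p\} \le 2\,\eye(c = -1) + \eps$, this
exceeds the empirical false negative rate of $c$ by at most $\eps/2$. Applying the
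VC estimate to $c$ and to each $\sgn(g-\theta)$, and averaging over $\theta$, we
get $\falsep(h) \le 3\eps/4$ and $\falsen(h) \le \opt^+ + \eps$.

Run this algorithm if $m' < m$, and the algorithm of Theorem~\ref{thm:main}
otherwise. For every $W$, the resulting learner uses $\min\{m, m'\} \le \mkt$
examples, runs in time $\poly(n^d, 1/\eps, \log(1/\delta))$, and outputs a
hypothesis that takes time $O(n^d)$ to evaluate.

\end{document}
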